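# Exact leave-one-out confidence bounds for the histogram classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much must be added to the leave-one-out rate of the histogram classifier to obtain an upper confidence bound for its risk. We find this margin as a function of the sample size, the number of cells, the observed rate and the confidence probability $\eta$, and we exhibit the distributions that make it necessary. For many cells the leading constant is exact as $\eta\to1$, and is within 4.7% at every fixed $\eta\ge1/2$. A zero rate obeys a different law, which we also determine. Bounds calibrated on distributions with homogeneous noise can have worst-case coverage tending to zero.

## 1 Introduction

When data are scarce, the quality of a classifier has to be judged from its training sample. The usual tool is the leave-one-out rate $\breve R$, which is almost unbiased for the risk $R$. A guarantee, however, needs an interval, and a small bias says little about its length.

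Nedelko [1] seeks exact bounds for a particular method by finding its worst distributions. He does this for the bias of empirical risk of the histogram classifier. For confidence intervals based on $\breve R$ he turns to simulation over a heuristically chosen family of distributions.

Here we ask what the exact leave-one-out bound is under the following conditions:

1) The distribution is arbitrary.

2) The bound depends on the sample only through $\breve R$.

3) The method is the histogram classifier with $k$ cells and $N$ observations.

Earlier work on this classifier mostly concerns moments. Exact formulas for a given distribution are in [2]. The worst-case mean squared error of $\breve R$ has order $N^{-1/2}$ [3, Chapter 24]; see [4, 5] for the majority vote in one cell. Chebyshev's inequality then gives a margin of order $N^{-1/4}(1-\eta)^{-1/2}$. Exponential inequalities are available under stability assumptions [6, 7]. We know of no earlier exact bound in this problem.

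Put $L=\ln\frac1{1-\eta}$. We prove that for every $k$ and every distribution, with probability at least $\eta\ge1/2$,
$$R\le\breve R+C_*\big(\breve R^2L/N\big)^{1/3}+O\big(\sqrt{L/N}\big),\qquad C_*\approx0.6244 .$$
The constant $C_*$ cannot be lowered as $\eta\to1$. At no fixed $\eta$ can it be replaced by less than $(2/3\pi)^{1/3}\approx0.5965$. Theorems 1 and 2 give the full dependence on $k$. The worst distribution is pure noise on several equal cells together with one noiseless cell, the shape called model A in [1].

The reason is that leave-one-out corrects the empirical risk only in cells whose vote is almost tied. With about $N^{1/3}$ noisy cells, there may well be no such cell.

The case $\breve R=0$ is singled out in [1] as one where the point estimate cannot be trusted. A test sample without errors certifies a risk of about $L/N$. Theorem 3 shows that $\breve R=0$ certifies only about $1/(2e(1-\eta)N)$ when $\eta$ tends to one slowly. A similar dependence on $\eta$ is known for a specially constructed one-inclusion algorithm [8]. The calculation is related to the Good–Turing estimate of missing mass [9].

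## 2 Formulation of the problem

Let $X=\{1,\dots,k\}$ and $Y=\{0,1\}$. A distribution $c$ is given by $\alpha_j=\mathsf P(x=j)$ and $p_j=\mathsf P(y=1\mid x=j)$. The sample consists of $N$ independent observations.

The histogram classifier predicts the majority class in each cell. As in the formulas of [1], a tie, including an empty cell, counts as half an error. We write $R$ for its misclassification probability given the sample, $\widetilde R$ for the empirical risk, and $\breve R$ for the leave-one-out rate. The Bayes risk is $R^*\le R$.

An estimating function $R_e$ is *valid* if
$$\mathsf P_c\big(R\le R_e(\breve R)\big)\ge\eta\quad\text{for all }c. \tag{1}$$
Its *margin* at level $z$ is $R_e(z)-z$. We seek the smallest margin of a valid nondecreasing function. The letter $C$ denotes absolute constants that may change from line to line.

## 3 Histogram classifier

### 3.1 Description

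In cell $j$, let $u_j$ and $v_j$ count the points of the more probable and the less probable class. Let $a_j\ge b_j$ be their expectations, and put
$$n_j=u_j+v_j,\qquad D_j=u_j-v_j,\qquad \gamma_j=a_j+b_j=N\alpha_j .$$
Then $\sum b_j=NR^*$. We drop the index when discussing one cell.

Let $w(D)$ equal $1,\frac12,0$ for $D<0$, $D=0$, $D>0$. A cell contributes $\min(u,v)$ to $N\widetilde R$. Its contributions to $NR$ and $N\breve R$ are
$$\rho=a\,w(D)+b\,w(-D),\qquad \ell=u\,w(D-1)+v\,w(-D-1).$$
Define $\omega=\rho-\min(u,v)$ and $h=\ell-\min(u,v)$. Then
$$\omega=(a-u)w(D)+(b-v)w(-D),\qquad
h=\begin{cases}n/2,&D=0,\\ (n+1)/4,&|D|=1,\\ 0,&|D|\ge2,\end{cases} \tag{2}$$
and $N(R-\breve R)=\sum(\omega_j-h_j)$.

Given the counts $n_j$, the cells are independent, and
$$\mathsf P(|D|\le1\mid n)=\tau(n)\,\big(4p(1-p)\big)^{\lfloor n/2\rfloor}, \tag{3}$$
where $\tau(n)\le\min(1,2/\sqrt n)$ is the value for $p=1/2$. By Stirling's formula, $\tau(n)\sqrt{\pi n/2}$ tends to $1$ along even $n$ and to $2$ along odd $n$.

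### 3.2 Expectation of multiplicative functions

Let $\mathsf P^\circ,\mathsf E^\circ$ refer to the model in which all $u_j,v_j$ are independent Poisson variables with means $a_j,b_j$. The identity $a\,\mathsf E^\circ f(u)=\mathsf E^\circ uf(u-1)$ gives $\mathsf E^\circ\rho=\mathsf E^\circ\ell$. Thus we may put $\mu=\mathsf E^\circ\omega=\mathsf E^\circ h\ge0$.

In this model, by Fourier inversion, every atom of $n$ or of $D$ has probability at most
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\gamma(1-\cos t)}dt\le\min\big\{C\gamma^{-1/2},\ (2\pi\gamma)^{-1/2}+C\gamma^{-3/2}\big\}. \tag{4}$$

Let $S$ be a set of cells of total probability $q$. For an outcome in these cells with $n_S$ points in all, the ratio of its $\mathsf P$-probability to its $\mathsf P^\circ$-probability is
$$\frac{\Pr\{\mathrm{Poisson}((1-q)N)=N-n_S\}}{\Pr\{\mathrm{Poisson}(N)=N\}}. \tag{5}$$
By (4) and Stirling's formula, this ratio is at most $C\min\{(1-q)^{-1/2},\sqrt N\}$. For $q\le1/2$ it is at most $1+q+C/N$.

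Call a cell *light* if $\alpha_j\le1/4$. The next lemma passes to the Poisson model without losing a constant factor, which matters when $\eta$ is fixed.

**Lemma 1.** Let $0<\varepsilon\le1$, and let $\zeta_j$ be functions with values in $[1-\varepsilon,1]$. With products over the light cells,
$$\mathsf E\prod\zeta_j(n_j)\le\big(1+\varepsilon+C/N+C\varepsilon^2\sqrt N\big)\prod\mathsf E^\circ\zeta_j(n_j).$$

*Proof.* Write $\zeta_j=1-\varepsilon+\varepsilon\xi_j$ with $0\le\xi_j\le1$, and expand the product over subsets $S$. The ratio of $\mathsf E\prod\zeta_j$ to $\prod\mathsf E^\circ\zeta_j$ is at most the mean of the maximum of (5) for a random set $S$. This set contains the cells independently, with probabilities
$$\frac{\varepsilon\mathsf E^\circ\xi_j}{1-\varepsilon+\varepsilon\mathsf E^\circ\xi_j}\le\varepsilon .$$
Its mass $q$ has mean at most $\varepsilon$. If $q>1/2$, then $\sum_{i\ne j\in S}\alpha_i\alpha_j\ge q(q-\frac14)>\frac18$. This sum has mean at most $\varepsilon^2$, so $q>1/2$ has probability at most $8\varepsilon^2$. The bounds on (5) finish the proof. ∎

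Put
$$\varphi(y)=e^{-y}-1+y,\qquad\chi(y)=\varphi(y)+2\varphi(y/2),\qquad\Phi(y)=\frac{\chi(y)}{\sqrt{4\pi y}},\quad\Phi(0)=0 .$$

**Lemma 2.** For all $s>0$,
$$\mathsf E^\circ\varphi(sh)\le\sqrt s\,\Phi(sb)+Cs^2\gamma,\qquad \ln\mathsf E^\circ e^{s(\omega-\mu)}\le Cs^2\gamma .$$
Also $\mu\le\sqrt{b/\pi}+C$.

*Proof.* For $\gamma<2$, the first and third claims follow from $\varphi(y)\le y^2/2$ and $h\le n$.

Let $\gamma\ge2$, so that $a\ge1$. Let $h^\circ$ equal $b$ if $D=0$, $b/2$ if $|D|=1$, and $0$ otherwise. On $\{|D|\le1\}$ we have $|h-h^\circ|\le|v-b|+1$. Since $0\le\varphi'(y)\le y$,
$$\varphi(sh)\le\varphi(sh^\circ)+s^2(|v-b|+1)(v+b+1)\,\mathbf 1\{|D|\le1\}.$$
Given $v$, the event $|D|\le1$ has probability at most $C/\sqrt a$. Hence the last term has mean at most $Cs^2a$, and likewise $\mathsf E^\circ|h-h^\circ|\le C$.

By (4) and $\gamma\ge2b$,
$$\mathsf E^\circ\varphi(sh^\circ)\le\sqrt s\,\Phi(sb)+C\chi(sb)\gamma^{-3/2},\qquad \mathsf E^\circ h^\circ\le\sqrt{b/\pi}+C .$$
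As $\chi(y)\le y^2$, the first and third claims follow.

For the second claim, note that $\omega$ lies between $a-u$ and $b-v$. If $s^2\gamma\ge1$, then
$$\mathsf E^\circ e^{s\omega}\le\mathsf E^\circ e^{s(a-u)}+\mathsf E^\circ e^{s(b-v)}\le2e^{s^2\gamma/2}\le e^{2s^2\gamma}.$$
If $s^2\gamma<1$, use $e^y\le1+y+y^2e^{y_+}$. We have
$$\mathsf E^\circ(a-u)^2e^{s(a-u)}=e^{a\varphi(s)}\big(ae^{-s}+a^2(1-e^{-s})^2\big)\le Ca,$$
and similarly for $v$. Hence $\mathsf E^\circ\omega^2e^{s\omega_+}\le C\gamma$, and $\mathsf E^\circ e^{s\omega}\le1+s\mu+Cs^2\gamma$. ∎

### 3.3 The margin function

The function $I(y)=y\chi'(y)-\chi(y)$ increases from $0$ to $I(\infty)=3$, and $\chi'(\infty)=2$. As shown below, $\Phi(y)/y$ has a unique maximizer $y_*\approx2.825$. Denote the maximum by $K\approx0.1899$, and put
$$\kappa_0=(4\pi/9)^{1/3}\approx1.118,\qquad \kappa_1=\big(\sqrt{4\pi}/I(y_*)\big)^{2/3}\approx1.701 .$$

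For $\kappa_0<\kappa\le\kappa_1$, let $y(\kappa)$ solve $I(y)=\sqrt{4\pi}\,\kappa^{-3/2}$. For $\kappa\le\kappa_0$, put $y(\kappa)=\infty$. Define the continuous function
$$\Psi(\kappa)=\begin{cases}\sqrt{\kappa/\pi},&\kappa\le\kappa_0,\\ \sqrt{\kappa/4\pi}\;\chi'(y(\kappa)),&\kappa_0<\kappa\le\kappa_1,\\ C_*=3(K/2)^{2/3},&\kappa\ge\kappa_1 .\end{cases}$$
The margin will be
$$\Delta(z)=\Psi(\kappa)\Big(\frac{z^2L}{N}\Big)^{1/3},\qquad\kappa=\frac{k}{(NzL^2)^{1/3}},\qquad\Delta(0)=0 .$$

**Lemma 3.** Let $\bar\Phi(y)=Ky$ for $y\le y_*$ and $\bar\Phi(y)=\Phi(y)$ for $y\ge y_*$. Then $\bar\Phi$ is a concave majorant of $\Phi$, the function $\bar\Phi(y)/\sqrt y$ increases, and
$$N\Delta(z)=\inf_{s>0}\frac{L+k\sqrt s\,\bar\Phi(sNz/k)}{s}. \tag{6}$$
In particular, $\Delta$ is concave and nondecreasing, and $\Psi\le C_*$.

*Proof.* The derivative of $\Phi(y)/y$ has the sign of $J=y\chi'-\frac32\chi$. We have $J(0)=J'(0)=0$ and $J(\infty)=-\infty$. The function
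$$e^yJ''(y)=\tfrac12-y+\tfrac14(1-y)e^{y/2}$$
decreases and changes sign. So $J$ is first convex and then concave. It has a single positive zero $y_*$, beyond which it is concave and decreasing.

For $y\ge y_*$ it follows that $-J\le-yJ'$. Hence $\sqrt{4\pi}\,y^{5/2}\Phi''=yJ'-J/2<0$. Thus $\bar\Phi$ is a concave, continuously differentiable majorant of $\Phi$.

The substitution $y=sNz/k$ turns the right side of (6) into
$$(N^2z^2L)^{1/3}\inf_{y>0}\Big\{\frac1{\kappa y}+\sqrt\kappa\,\frac{\bar\Phi(y)}{\sqrt y}\Big\}.$$
The function $y^2(\bar\Phi(y)/\sqrt y)'$ equals $Ky^{3/2}/2$ for $y\le y_*$ and $I(y)/\sqrt{4\pi}$ for $y\ge y_*$. It increases continuously from $0$ to $3/\sqrt{4\pi}$. The infimum is attained where this function equals $\kappa^{-3/2}$, or at infinity if $\kappa\le\kappa_0$. This gives the three expressions for $\Psi$. Finally, $\bar\Phi(y)\le Ky$ gives $\Psi\le C_*$. ∎

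### 3.4 Finding the confidence bound

**Theorem 1.** There is an absolute constant $C$ such that, for all $N$, $k$ and $\eta\in[\frac12,1)$, the function
$$R_e(z)=z+\Delta(z)+C\sqrt{L/N}$$
is valid.

*Proof.* Put $t=\sqrt{L/N}$. We may assume $t\le1/4$, since otherwise $C=4$ suffices. Then $t\ge1/N$.

We use the entropic value-at-risk [10],
$$Q(Z)=\inf_{s>0}\frac{L+\ln\mathsf Ee^{sZ}}{s}.$$
Markov's inequality gives $\mathsf P(Z>Q(Z))\le1-\eta$, and Hölder's inequality shows that $Q$ is subadditive. Since $h_j\ge0$,
$$N(R-\breve R)\le\sum_{\text{not light}}\omega_j+\sum_{\text{light}}(\omega_j-\mu_j)+\sum_{\text{light}}(\mu_j-h_j). \tag{7}$$

The first sum has at most three terms. By (2) and Hoeffding's lemma, each satisfies $\mathsf Ee^{t\omega_j}\le2e^{t^2N/8}$.

Split the light cells into two groups of mass at most $3/4$. By (5) and Lemma 2, the part $Z$ of the second sum belonging to either group satisfies $\mathsf Ee^{tZ}\le Ce^{Ct^2N}$. So the first two sums together have $Q\le C\sqrt{NL}$.

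Let $Z$ now be the third sum, and let $1/N\le s\le t$. Put $\zeta_j(n)=\mathsf E(e^{-sh_j}\mid n_j=n)$. By (2) and (3),
$$0\le1-\zeta_j(n)\le\min(1,sn)\,\tau(n)\le2\sqrt s .$$
Apply Lemma 1 with $\varepsilon=2\sqrt s$, then $\ln y\le y-1$, Lemma 2 and Jensen's inequality:
$$\ln\mathsf Ee^{sZ}\le Cs\sqrt N+\sum_{\text{light}}\mathsf E^\circ\varphi(sh_j)\le k\sqrt s\,\bar\Phi(sNR^*/k)+Cs\sqrt{NL}. \tag{8}$$

The function $f(s)=k\bar\Phi(sNR^*/k)/\sqrt s$ is nondecreasing, and $f(1/N)\le\sqrt N$. Therefore restricting the infimum in (6) to $[1/N,t]$ increases it by at most $\max(L/t,\sqrt N)\le C\sqrt{NL}$. We conclude that, with probability at least $\eta$,
$$R-\breve R\le\Delta(R^*)+Ct. \tag{9}$$

It remains to replace $R^*$ by $\breve R$ on this event. If $R^*\le\breve R$, use monotonicity. If $R^*\le t^2$, then $\Delta(R^*)\le t^2$. Otherwise $\Delta(R^*)\le R^*$ and $\Delta(R^*)^2/R^*\le t$. Concavity, $R^*\le R$ and (9) then give
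$$\Delta(R^*)-\Delta(\breve R)\le(R^*-\breve R)\frac{\Delta(R^*)}{R^*}\le(C+1)t. \qquad ∎$$

### 3.5 Finding the worst distribution

**Theorem 2.** Fix $z\in(0,\frac12)$. Let $N,k\to\infty$, with $L=o(N)$ and $L$ bounded away from zero. Every valid nondecreasing function satisfies
$$R_e(z)-z\ge(1-o(1))\,\Psi\big(\min(\kappa,\kappa_0)\big)\,(z^2L/N)^{1/3}.$$
If $L\to\infty$, it satisfies $R_e(z)-z\ge(1-o(1))\Delta(z)$.

Under these conditions, the remainder in Theorem 1 is $o(\Delta(z))$ whenever $k/L\to\infty$. Then $\Delta(z)$ is the exact asymptotic margin if $\eta\to1$, and also at fixed $\eta\ge1/2$ if $\kappa\le\kappa_0$. In the remaining case, the two bounds differ by a factor of at most $C_*/\Psi(\kappa_0)<1.047$.

The proof uses the distribution
$$\alpha_j=\frac{2r}d,\quad p_j=\frac12\quad(j\le d),\qquad\alpha_{d+1}=1-2r,\quad p_{d+1}=0. \tag{10}$$
Here $R\ge R^*=r$ for every sample. Put $b=Nr/d$ and $T=d/\sqrt{4\pi b}$. The quantity $T$ is asymptotically the expected number of tied cells.

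**Lemma 4.** Let $r\to z$, $d\to\infty$ and $b\to\infty$. Fix $y\in(0,\infty]$, and if $y<\infty$ assume $T\to\infty$. Then, for every $\varepsilon>0$,
$$\mathsf P\big(N\breve R\le Nr-(\chi'(y)-\varepsilon)bT\big)\ge(1-o(1))\,e^{-(I(y)+\varepsilon)T}.$$

*Proof.* Call a cell $j\le d$ *regular* if $b\le n_j\le3b$. Let $\sum'$ denote summation over these cells, and put $W=\sum'h_j/b$.

Define a new law $\mathsf P'$ as follows. Keep the law of the counts $\mathbf n=(n_j)$. Given the counts, weight the law of each regular cell by $e^{-yh_j/b}$ and divide by the normalizing constant $\zeta(n_j)$. For $y=\infty$ the weight is $\mathbf 1\{h_j=0\}$; then $W=0$, and we read $yW=0$. On the support of $\mathsf P'$,
$$\ln\frac{d\mathsf P}{d\mathsf P'}=yW+\sum\nolimits'\ln\zeta(n_j).$$

For each $j\le d$, we have $n_j/2b\to1$ in probability. The fraction of even counts tends to $1/2$ in probability, because
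$$\mathsf E(-1)^{n_j}=(1-4b/N)^N\to0,\qquad\mathsf E(-1)^{n_i+n_j}=(1-8b/N)^N\to0\quad(i\ne j).$$
When $n\sim2b$, the quantity $\sqrt{4\pi b}\,\tau(n)$ tends to $2$ for even $n$ and to $4$ for odd $n$. The nonzero value of $h/b$ tends to $1$ and $\frac12$ respectively. Also $\zeta(n)\to1$ and $\mathsf E'(|D|\mid n)\sim2\sqrt{b/\pi}$.

After normalization, the summands below are bounded on regular cells. Averaging over the cells therefore gives, in probability,
$$\frac1T\sum\nolimits'\ln\zeta(n_j)\to-(1-e^{-y})-2(1-e^{-y/2}),$$
$$\frac1T\,\mathsf E'(W\mid\mathbf n)\to e^{-y}+e^{-y/2},\qquad\frac1{bT}\sum\nolimits'\mathsf E'\big(\tfrac12|D_j|\,\big|\,\mathbf n\big)\to2 .$$

Given the counts, $W$ has variance $O(T)$, and $\sum'|D_j|$ has variance $O(N)$. Since $(bT)^2=dNr/4\pi$, we have $N=o((bT)^2)$. By Chebyshev's inequality, the conditional expectations may be removed from the last two limits. In particular, under $\mathsf P'$,
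$$\ln\frac{d\mathsf P}{d\mathsf P'}=-(I(y)+o_P(1))\,T. \tag{11}$$

Now $\ell_j=n_j/2-|D_j|/2+h_j$, and $\sum_{j\le d}n_j/2=Nr+O_P(\sqrt N)$. In an irregular cell $\mathsf E'(h_j\mid n_j)\le\sqrt{n_j}$. By the Cauchy–Schwarz inequality, the total of $h_j$ over irregular cells has mean $o(d\sqrt b)=o(bT)$. Cell $d+1$ contributes at most $\frac12$. Thus, under $\mathsf P'$,
$$N\breve R\le Nr-\big(2-e^{-y}-e^{-y/2}-o_P(1)\big)bT .$$
Since $\chi'(y)=2-e^{-y}-e^{-y/2}$, this and (11) prove the lemma. ∎

*Proof of Theorem 2.* Put $\kappa'=\min(\kappa,\kappa_0)$ for the first claim and $\kappa'=\min(\kappa,\kappa_1)$ for the second. Passing to a subsequence, assume that $\kappa'$ converges, and let $y=y(\lim\kappa')$. Fix $\theta\in(0,1)$, and take (10) with
$$d=\lfloor\theta\kappa'(NzL^2)^{1/3}\rfloor<k,\qquad r=z+\theta\,\Psi(\kappa')(z^2L/N)^{1/3}.$$
Then $r\to z$, $d\to\infty$ and $b\to\infty$. Moreover,
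$$T\sim\frac{(\theta\kappa')^{3/2}L}{\sqrt{4\pi}},\qquad\frac{\chi'(y)\,bT}{N}\sim\sqrt\theta\;\Psi(\kappa')(z^2L/N)^{1/3}.$$

A finite $y$ occurs only in the second claim, and then $T\to\infty$. In all cases $I(y)T\le(\theta^{3/2}+o(1))L$. Since $\theta^{3/2}<\theta<\sqrt\theta$, Lemma 4 with small $\varepsilon$ gives, for large $N$,
$$\mathsf P(\breve R\le z)\ge(1-o(1))e^{-\theta L}>1-\eta. \tag{12}$$
If $R_e(z)<r$, the bound fails on this whole event, because $R\ge r$. Hence $R_e(z)\ge r$. Let $\theta\to1$. ∎

### 3.6 Zero leave-one-out rate

Let $R_0$ be the least number such that $\mathsf P_c(\breve R=0,\ R>R_0)\le1-\eta$ for all $c$. This is the smallest value $R_e(0)$ of a valid function. Put $A=\ln(\min(k,N)/L)$.

**Theorem 3.** Let $L\to\infty$ and $A\to\infty$.

(a) If $e^L=o(A)$, then $R_0\sim\dfrac1{2e(1-\eta)N}$.

(b) If $L/\ln A\to\infty$, then $R_0\sim\dfrac{LA}{2N\ln A}$.

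*Proof.* Call a cell *clean* if $\ell=0$. Such a cell is either empty, or holds at least two points, all of one class. Its contribution $\rho$ is $\gamma/2$ in the first case, and the expected count of the absent class in the second.

*A general inequality.* From $e^\gamma-1=(e^a-1)\frac{e^b+1}2+(e^b-1)\frac{e^a+1}2$ we obtain
$$(1+\gamma)+(e^a-1-a)e^{b/2}+(e^b-1-b)e^{a/2}\le e^\gamma .$$
Let $H$ be large and $s=2\ln(1+H)/H\le\frac12$. For $\gamma\le H$ we have $e^{s\gamma/2}\le1+\gamma$. Therefore
$$\mathsf E^\circ\big[e^{s\rho};\ \text{clean}\big]\le1\quad(\gamma\le H).$$
For $\gamma>H$, the same bound holds if the empty outcome is excluded. That outcome adds at most $(1+H)e^{-H}$.

Fix an integer $m\ge4$. We claim that, for every $t>0$,
$$\mathsf P(\breve R=0,\ NR>t)\le2e^{-t/m}+Cm^{3/2}e^{-(1-3/m)st}\,G, \tag{13}$$
where $G=\exp\{\min(k,N)(1+H)e^{-H}\}$. We also claim that $G$ may be omitted if the event further requires all cells with $\gamma_j>H$ to be nonempty.

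Suppose first that some cell has $\alpha_j\ge1/m$. If it is clean and $\rho_j>t/m$, then a class with expected count above $t/m$ is absent from it. This has probability at most $2e^{-t/m}$. If instead $\rho_j\le t/m$, the other cells contribute more than $(1-1/m)t$.

If there is no such cell, divide the cells into groups with masses in $[1/m,3/m)$. There are between $m/3$ and $m$ groups, so the complement of one of them contributes more than $(1-3/m)t$.

In both cases we are left with at most $m$ sets, each of mass at most $1-1/m$. Applying (5) and Markov's inequality to each proves the claims.

*Upper bound in (b).* Take $H=(1+\varepsilon)A$, so that $G=e^{o(L)}$. Choose $t$ with $(1-3/m)st=(1+\varepsilon)L$. Then $t/L\to\infty$, and (13) is $o(e^{-L})$. Let $\varepsilon\to0$ and $m\to\infty$.

*Upper bound in (a).* Take $H=(1+\varepsilon)e^{L-1}$ and $t=(1+\varepsilon)H/2$, and choose $m$ with $(1-3/m)(1+\varepsilon)>1$. By (13) without $G$, outcomes with $\breve R=0$, $NR>t$ and no empty cell of size $\gamma_j>H$ have probability $o(e^{-L})$. The probability that some cell with $\gamma_j>N^{1/4}$ is empty is also $o(e^{-L})$.

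Call a cell *big* if $H<\gamma_j\le N^{1/4}$. It remains to bound the probability that some big cell is empty while no big cell holds exactly one point.

Consider this event with two specified empty cells $i,j$. Multiplying its probability by $(N+1)(N+2)\alpha_i\alpha_j$ gives the probability that, among $N+2$ observations, $i$ and $j$ are precisely the big cells holding one point. Summing over pairs shows that two or more empty cells account for at most $H^{-2}$.

For one empty cell, put $\nu=\sum_{\text{big}}\gamma_ie^{-\gamma_i}$. Given that a big cell $j$ is empty, each other big cell $i$ holds one point with probability $(1+o(1))\gamma_ie^{-\gamma_i}$, uniformly. Multinomial counts are negatively associated [11]. So the conditional probability that all these cells hold at least two points is at most the product of the separate probabilities. The total is at most
$$\sum_{\text{big}}e^{-\gamma_j}\,e^{-(1-o(1))\nu+o(1)}\le\frac{1+o(1)}H\,\nu e^{-(1-o(1))\nu}\le\frac{1+o(1)}{eH}=\frac{1+o(1)}{1+\varepsilon}\,e^{-L}.$$
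Thus $R_0\le t/N$ for large $N$. Let $\varepsilon\to0$.

*Lower bounds.* Let all labels be $0$. Take $d$ cells of probability $\gamma/N$, and put the remaining mass in one more cell. Let $\mathcal G$ be the event that exactly $i$ of the $d$ cells are empty and the others hold at least two points. If the last cell also holds at least two points, then $\breve R=0$ and $R=i\gamma/2N$ on $\mathcal G$. We have
$$\mathsf P^\circ(\mathcal G)=\binom di e^{-i\gamma}\big(1-(1+\gamma)e^{-\gamma}\big)^{d-i}.$$
Fix $\theta\in(0,1)$.

For (a), take $i=1$, $\gamma=\theta e^{L-1}$ and $d=\lfloor e^\gamma/\gamma\rfloor$. Then $d\gamma\le\min(k,N)^{o(1)}$ and $\mathsf P^\circ(\mathcal G)\sim e^{-L}/\theta$. On these $d$ cells, the two models differ in total variation by at most $d\gamma/N=o(e^{-L})$. The last cell holds fewer than two points with probability $o(e^{-L})$. So $R_0\ge\gamma/2N$ for large $N$.

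For (b), take $\gamma=\theta A$, $i=\lfloor\theta L/\ln A\rfloor$ and $d=\lceil ie^\gamma/\gamma\rceil$. Then $d\gamma=o(\min(k,N))$, and
$$\mathsf P^\circ(\mathcal G)\ge\gamma^{-i}e^{-Ci}\ge e^{-\theta L-o(L)}.$$
Under $\mathsf P^\circ(\cdot\mid\mathcal G)$, the total count $n_S$ in these cells has mean $d\gamma+O(i\gamma)$ and variance $o(N)$. So with conditional probability at least $\frac12$, we have $|n_S-d\gamma|\le CLA+\sqrt N=o(N)$.

For such outcomes, Stirling's formula bounds (5) below by $\exp(-C-CL^2A^2/N)$. This is $e^{-o(L)}$, since $L/N\le e^{-A}$. The last cell holds $N-n_S\ge2$ points. So $R_0\ge i\gamma/2N$ for large $N$.

In both cases, let $\theta\to1$. ∎

## 4 Estimates comparison

The bounds on the first two sums in (7), with $\mu_j\le\sqrt{b_j/\pi}+C$, also give a bound based on empirical risk. With probability at least $\eta\ge\frac12$,
$$R\le\widetilde R+\sqrt{kR^*/(\pi N)}+C\big(k/N+\sqrt{L/N}\big).$$
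Using $R^*\le R$ and solving a quadratic inequality, we may replace $R^*$ by $\widetilde R$ at the cost of changing $C$.

For $\kappa\le\kappa_0$ we have exactly $\Delta(z)=\sqrt{kz/(\pi N)}$. Thus, for $L\ll k\le\kappa_0(NzL^2)^{1/3}$, leave-one-out needs the same margin as empirical risk, although it is almost unbiased. For larger $k$ its margin stops growing, while the Vapnik–Chervonenkis margin considered in [1] continues to grow like $\sqrt{k/N}$.

The results also give the exact exponent of the underestimation probability. If $\varepsilon\to0$ and $N\varepsilon^3\to\infty$, then
$$\sup_{k,c}\mathsf P_c(R-\breve R>\varepsilon)=\exp\big\{-(4C_*^{-3}+o(1))N\varepsilon^3\big\},\qquad4C_*^{-3}\approx16.4 .$$
The upper bound is (9) with $R^*\le\frac12$. The lower bound is (12) with $k=N$, $z$ close to $\frac12$ and $\theta$ close to $1$.

## 5 Empirical confidence intervals

An empirical bound in the sense of [1] is required to satisfy (1) only on a chosen family of distributions. The family used there for decision trees (model B) has the same noise level everywhere. For the histogram classifier, call $c$ *homogeneous* if $\min(p_j,1-p_j)$ has the same value $g$ in all cells.

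**Proposition.** Fix $\eta\in[\frac12,1)$ and $z_0\in(0,\frac12)$. There is a constant $C_0$ such that, for large $N$, the function
$$R_e(z)=\begin{cases}z+C_0/\sqrt N,&z\le z_0,\\1,&z>z_0\end{cases}$$
satisfies (1) for every $k$ and every homogeneous distribution. If $N,k\to\infty$, its smallest coverage probability over all distributions tends to zero.

*Proof.* Put $g_0=(z_0+\frac12)/2$. If $g\le g_0$, then (3) gives $\mathsf E(h^2\mid n)\le C(z_0)n$. Hence $\mathsf E^\circ\varphi(sh)\le C(z_0)s^2\gamma$. The term with $\bar\Phi$ disappears from (8), and taking $s=\sqrt{L/N}$ gives a margin $C_0/\sqrt N$.

If $g>g_0$, then $R>g_0$. For large $N$, the event $\breve R\le z_0$ violates the bound of Theorem 1, so it has probability at most $1-\eta$.

Finally, $N^{-1/2}=o(\min\{\sqrt{k/N},N^{-1/3}\})$. By Theorem 2, the function is eventually invalid at every fixed positive confidence probability. ∎

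So simulation over all homogeneous distributions can approve a bound that almost always fails on some other distribution. By Theorem 2, the family (10) forces the leading term of the margin at levels $z\in(0,\frac12)$, up to the factor $1.047$. These statements concern the histogram classifier; we prove nothing about trees.

## 6 Conclusions

We found the leading term of the best leave-one-out confidence bound for the histogram classifier. At positive levels, the worst distribution is pure noise on about $\min\{k,(NzL^2)^{1/3}\}$ cells together with one noiseless cell. At level zero, the worst distribution is noiseless and has many cells that are rarely empty.

Three points remain open. For fixed $\eta$ and $\kappa>\kappa_0$, the leading constant is located only within 4.7%. Theorem 3 does not cover the transition between its two regimes. The constant in the remainder of Theorem 1 has not been optimized, which matters for moderate samples.
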